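\documentclass[titlepage,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\br}{br}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sg}[1]{\langle #1\rangle}

\title{A Tight Additive Bound for Soft Edge Coloring\\ in Networks of Large Minimum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the channel assignment problem for homogeneous wireless networks, the edges of a simple graph $G=(V,E)$ must be colored from a pool of $C_G\ge k$ colors, with at most $k$ colors at each vertex, so as to minimize the number of conflicts. Kari gives an algorithm with at most $2|V|$ more conflicts than the optimum. We show that the error can be made much smaller when the minimum degree $\delta$ is large compared with $k$.

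Our main result is a randomized polynomial-time algorithm with additive error $O(|V|/\delta)$, provided that $C_G=k$ and $\delta\ge c\,k\ln k$. Both $c$ and the hidden constant are absolute. This is best possible up to a constant factor: for every $k\ge3$ and $\delta\ge k$, it is NP-hard to achieve error $\gamma|V|/\delta$, where $\gamma>0$ is absolute. For arbitrary $C_G\ge k$ and $\delta\ge ck$, a simpler deterministic algorithm has error at most $2k|V|/\delta$. The main algorithm reduces the network to a multigraph on $O(|V|/\delta)$ vertices, colors that multigraph with the Goldberg--Seymour theorem, and transfers the coloring back through randomly reserved edges.
\end{abstract}

\tableofcontents
\newpage

\section{Soft Edge Coloring}

\subsection{Introduction}

A wireless node with $k$ interface cards can work on $k$ channels at once. When it has many more than $k$ links, some of them must share a channel, and the best it can do is to spread them evenly. The nodes cannot always do this simultaneously. Suppose that seven nodes are pairwise linked and the network has two channels. Every node would like three links on each channel, but there is no cubic graph on seven vertices. One node has to accept an uneven assignment, although the other six can be served perfectly.

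\textsc{Soft edge coloring} asks for the assignment of channels (colors) to links (edges) that has the fewest conflicts. Kari~\cite{Kari} (see also~\cite{KKLRS}) gives a Vizing-type algorithm which may leave every node slightly uneven and has at most $2|V|$ more conflicts than the optimum. The example suggests that in a well-linked network one should pay only once for each dense region. We prove this, with a price per region that does not grow with $k$.

Let $G$ be simple, with $n$ vertices and minimum degree at least $\delta$, and let $C_G\ge k$ be the number of channels in the network. Below, $c$ is a large absolute constant and $\gamma>0$ a small one. Section~\ref{sec:first} gives a deterministic algorithm with additive error $2kn/\delta$ for $\delta\ge ck$ and every $C_G\ge k$. Section~\ref{sec:improved} contains the main result: if $C_G=k$ and $\delta\ge ck\ln k$, a randomized algorithm finds a coloring with at most
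\[
OPT+O(n/\delta)
\]
conflicts. Under these assumptions, a network whose minimum degree is linear in $n$ is solved to within an additive constant. Vertices of degree below $\delta$ can be allowed at a cost of $O(1)$ each. Section~\ref{sec:hard} shows that error $\gamma n/\delta$ is NP-hard to achieve for every $k\ge3$ and $\delta\ge k$, with $C_G=k$.

Thus the best additive error is $\Theta(n/\delta)$, uniformly in $k\ge3$, when $C_G=k$ and $\delta\ge ck\ln k$ (unless NP has randomized polynomial-time algorithms). We do not improve the order of Kari's bound when $\delta=O(k)$, and for $C_G>k$ our error bound keeps a factor of $k$.

\subsubsection{Edge coloring}

A simple graph of maximum degree $\Delta$ has a proper edge coloring with $\Delta+1$ colors~\cite{Vizing}, and deciding whether $\Delta$ colors suffice is NP-complete~\cite{Holyer,LG}. For multigraphs we use the Goldberg--Seymour theorem, proved by Chen, Jing and Zang~\cite{CJZ} and made algorithmic by Jing~\cite{Jing}, in the following form.

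\begin{theorem}[\cite{CJZ,Jing}]\label{thm:GS}
Suppose that a loopless multigraph has maximum degree at most $k$, and that every vertex set $S$ of odd size spans at most $k(|S|-1)/2$ edges. Then a proper edge coloring with $k+1$ colors can be found in polynomial time.
\end{theorem}

\subsubsection{Related Work}

\paragraph{Equitable edge colorings.}
Hilton and de Werra~\cite{HdW} showed that a simple graph can be $k$-colored evenly at every vertex if no degree is divisible by $k$. Zhang and Liu~\cite{ZL} extended this to graphs in which the vertices of divisible degree induce a forest. When all degrees are divisible by $k$, these theorems apply only after a linear number of vertices has been perturbed.

A second line of work assumes high edge-connectivity. Thomassen~\cite{Tho12} and Lov\'asz, Thomassen, Wu and Zhang~\cite{LTWZ} constructed orientations with prescribed out-degrees modulo $k$. Thomassen~\cite{Tho20} and Hasanvand~\cite{Has} used such orientations to factorize highly connected graphs evenly. Our first algorithm follows their approach, and the existence of a coloring with error $O(kn/\delta)$ can be deduced from their results. The main contribution of this manuscript is the removal of the factor $k$, which requires the colors to be coordinated between different highly connected regions.

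\paragraph{Other Related Work.}
When all degrees are at most $k$ and $C_G=k$, the problem amounts to finding a largest $k$-edge-colorable subgraph~\cite{FOW,KK}. That is the opposite of the range considered here. Chen, Folz and Shan~\cite{CFS} recently obtained exact results on proper colorings of graphs with at most five dense cores, by coloring the edges between the cores first and then extending the coloring. Our algorithm has the same overall plan, but it treats any number of regions and extends the coloring in a different way. The sampling analysis is in the style of Karger~\cite{Karger}. The hardness proof adapts gadgets of Holyer~\cite{Holyer} and Meredith~\cite{Meredith}.

\subsubsection{Problem Definition}

Multigraphs are loopless unless stated otherwise. The degree of $v$ is $d_v$, and $\partial(S)$ is the number of edges with exactly one end in $S$. For an edge coloring $\chi$, the \emph{load vector} $\chi_v$ lists the number of edges of each color at $v$. As in~\cite{Kari}, the number of conflicts is
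\[
CF(\chi)=\sum_{v\in V}\|\chi_v\|_2^2 ,
\]
and $OPT$ is its minimum over colorings with at most $C_G$ colors in total and at most $k$ at each vertex. Our algorithms use only the colors $1,\dots,k$, and from now on ``coloring'' means a coloring with these colors. We assume $2\le k\le|E|$, as the problem is otherwise trivial. All hidden constants are absolute.

\begin{definition}
A vector in $\Z^k$ is \emph{equitable} if its entries differ by at most one. A \emph{transfer} subtracts one from an entry and adds one to another. We write $\dist(y)$ for the least number of transfers that make $y$ equitable, and $\Psi(\chi)=\sum_v\dist(\chi_v)$.
\end{definition}

We write $\overline y$ for the vector $y$ with its mean subtracted from every entry. By K\H{o}nig's theorem, applied after splitting vertices, every bipartite multigraph has a coloring in which all load vectors are equitable.

\subsubsection{Lower Bounds}

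Let $LB$ be the sum over $v$ of $\|y\|_2^2$, where $y$ is an equitable vector with sum $d_v$. Then $OPT\ge LB$ for every $C_G$. The excess over $LB$ is governed by $\Psi$, by the usual rebalancing along Euler tours.

\begin{lemma}\label{lem:euler}
Every coloring $\chi$ of a multigraph has $CF(\chi)\ge LB+2\Psi(\chi)$. Without increasing $\Psi$, it can be changed in polynomial time so that equality holds and the entries of each load vector differ by at most two.
\end{lemma}

\begin{proof}
Let $y$ have sum $d$ and put $m=\lfloor d/k\rfloor$. Let $o(y)=\sum_i(y_i-m-1)^+$ and $u(y)=\sum_i(m-y_i)^+$. A transfer lowers each of these by at most one. If $y$ is not equitable, a transfer from a largest entry to a smallest one lowers $\max(o,u)$ by one and $\|y\|_2^2$ by at least two. This proves the inequality, and also that $\dist=\max(o,u)$. In particular, bringing two entries closer together never increases $\dist$.

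Suppose that two colors have loads differing by at least three at $v$. Take the component containing $v$ of the subgraph formed by these colors, and recolor it alternately along an Euler tour. If it has vertices of odd degree, start at an auxiliary vertex joined to them, and otherwise start at $v$. The two loads now differ by at most two at $v$ and by at most one at the other vertices of the component. So $CF$ decreases and $\Psi$ does not increase.

When no such step is possible, the entries of each load vector $y$ lie in $[m-1,m+1]$ or in $[m,m+2]$. Its excess over an equitable vector is then $\sum_i(y_i-m)(y_i-m-1)=2\dist(y)$.
\end{proof}

The second lower bound records the parity obstruction of the opening example. It is the analogue of the odd-set bound for proper colorings.

\begin{definition}
For a nonempty set $S\subseteq V$, let
\[
\kappa(S)=\partial(S)+\min\Big\{\sum_{v\in S}|d_v-kz_v| \;:\; z\in\Z^S,\ \sum_{v\in S}z_v\text{ odd}\Big\}.
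\]
The \emph{deficiency} $\df(G)$ is the maximum of $\sum_j(k-\kappa(S_j))$ over all families of disjoint nonempty sets $S_j$, including the empty family.
\end{definition}

\begin{lemma}\label{lem:lower}
Every coloring of a multigraph $G$ has at least $LB+\df(G)$ conflicts.
\end{lemma}

\begin{proof}
Let $z$ attain the minimum for $S$. A color that does not leave $S$ has even total load on $S$, so its load differs from $z_v$ at some $v\in S$. An equitable vector with sum $d_v$ is at $\ell_1$-distance $|d_v-kz_v|$ from $z_v\one$. Hence
\[
k\le\partial(S)+\sum_{v\in S}\|\chi_v-z_v\one\|_1\le\kappa(S)+2\sum_{v\in S}\dist(\chi_v).
\]
Sum over the sets $S_j$ and apply Lemma~\ref{lem:euler}.
\end{proof}

If $k$ is even and $\delta$ is an odd multiple of $k$, a disjoint union of copies of $K_{\delta+1}$ has deficiency $kn/(\delta+1)$. So no comparison with $LB$ alone can give error $O(n/\delta)$.

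\subsection{Algorithms for Homogeneous Networks}

\subsubsection{Orientation Algorithm}\label{sec:first}

\begin{theorem}\label{thm:first}
There is an absolute constant $c$ such that, for a simple graph of minimum degree at least $\delta\ge ck$, a coloring with at most $LB+2kn/\delta$ conflicts can be found in deterministic polynomial time. Its additive error is at most $2kn/\delta$ for every $C_G\ge k$.
\end{theorem}

The proof rests on two lemmas, both of which are used again later.

\begin{lemma}\label{lem:count}
Let $G$ be simple, and let $n_0$ of its vertices have degree less than the positive integer $\delta$. If a partition of $V$ into $p$ parts has at most $\delta p/4$ edges between parts, then $p\le2(n/\delta+n_0)$.
\end{lemma}

\begin{proof}
A part with $s\le\delta$ vertices, all of degree at least $\delta$, is left by at least $s(\delta-s+1)\ge\delta$ edges. So at most $p/2$ parts are of this kind. There are at most $n/\delta+n_0$ other parts.
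\end{proof}

The \emph{net degree} of a vertex in a set of directed edges is its out-degree minus its in-degree. We use the same term for weighted edges. Existence statements like the next one are known~\cite{LTWZ,BCK}. We give a proof because we need an algorithm.

\begin{lemma}\label{lem:mod}
There is an absolute constant $c_0$ such that, in a multigraph with $|E|\ge c_0k|V|$, the following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Find an induced subgraph $J$ with at least one edge and this property: given an orientation of $J$ and integers $(\beta_v)_{v\in V(J)}$ with sum divisible by $k$, we can find an edge set of $J$ with net degrees congruent to $\beta$ modulo $k$.
\item[(b)] If the multigraph is bipartite, find a nonempty edge set in which all degrees are divisible by $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Alev, Anari, Lau and Oveis Gharan~\cite{AALG} partition any multigraph, in polynomial time, so that at most half of the edges join different parts and each part induces a subgraph of effective resistance diameter $O(|V|/|E|)$. For large $c_0$, this gives a connected induced subgraph $J$, with at least one edge, in which all effective resistances are at most $1/(4k)$.

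Fix an orientation and let $\Pi$ be the orthogonal projection of $\mathbb R^{E(J)}$ onto the row space of the incidence matrix. The entry $\Pi_{ee}$ is the effective resistance across $e$. Using a spanning tree, choose $w\in\{0,\dots,k-1\}^{E(J)}$ with net degrees congruent to $\beta$. Put $f=\Pi(w-\frac12\one)$. While some edge has $|f_e|>1/4$, subtract $k\operatorname{sgn}(f_e)$ from $w_e$ and update $f$. This changes $\|f\|_2^2$ by
\[
-2k|f_e|+k^2\Pi_{ee}\le-k/4,
\]
so it happens $O(k|E|)$ times. At the end, $\frac12\one+f$ has entries in $[1/4,3/4]$ and the same net degrees as $w$. By integrality of flows, some $0/1$ vector has these net degrees too. This proves (a).

For (b), direct all edges from one side to the other and take $\beta=0$. The net degrees of $\frac12\one+f$ are then nonzero, so the resulting set is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
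Repeatedly contract a subgraph $J$ given by Lemma~\ref{lem:mod}(a), deleting loops. We end with $p$ nodes and fewer than $c_0kp$ edges. If $c\ge4c_0$, Lemma~\ref{lem:count} gives $p\le2n/\delta$. Choose a root vertex in each of the $p$ parts.

Orient $G$ arbitrarily and undo the contractions in reverse order. We maintain that, in each node containing no root, the out-degrees of the original vertices add up to a multiple of $k$. Reversing an edge set subtracts its net degrees from the out-degrees. So when $J$ is restored, Lemma~\ref{lem:mod}(a) lets us keep the invariant by reversing edges of $J$. Finally every vertex other than a root has out-degree divisible by $k$.

Split every vertex into one copy for its outgoing edges and one for its incoming edges, and color the resulting bipartite graph equitably. In $G$, every vertex other than a root has an equitable load vector. At a root the loads lie in an interval of length two, so the excess is at most $\|\overline{\chi_v}\|_2^2\le k$. The total excess is at most $kp$.
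\end{proof}

\subsubsection{Coloring Small Multigraphs}

The improved algorithm produces a multigraph with few vertices, all of degree $O(k)$. We color it as follows.

\begin{lemma}\label{lem:small}
For any multigraph $G=(V,E)$, a coloring with $2\Psi\le\df(G)+O(|V|+|E|/k)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We allow \emph{dangling} edges, which have only one end. They count in degrees and in $\partial$. To \emph{cut} an edge is to replace it by a dangling edge at each of its ends.

Suppose that all degrees are divisible by $k$. Call a set \emph{odd} if its degree sum is an odd multiple of $k$. An odd set $S$ has $\partial(S)\equiv k\pmod2$, and it is \emph{tight} if $\partial(S)=k$. Call the multigraph \emph{feasible} if $\partial(S)\ge k$ for all odd $S$. Feasibility can be tested in polynomial time~\cite{PR}.

\emph{Padding.} Write $d_v=km_v+r_v$ with $0\le r_v<k$. For each $v$, add a vertex $v'$ with $k-r_v$ edges to $v$ and $r_v$ dangling edges. Call the result $\widehat G$. If $S$ is odd in $\widehat G$ and $\partial(S)<k$, then
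\begin{equation}\label{eq:pad}
\kappa(S\cap V)\le\partial_{\widehat G}(S).
\end{equation}
Indeed, $v'\in S$ implies $v\in S$, and we may take $z_v=m_v$ if $v'\in S$ and $z_v=m_v+1$ otherwise.

\emph{Cutting.} Cutting all of $E$ makes $\widehat G$ feasible, because it can then be colored with constant load vectors, and every color leaves every odd set. Find an inclusion-minimal set $F\subseteq E$ whose cutting makes $\widehat G$ feasible, and cut it. By minimality and parity, each edge of $F$ has both ends in some tight set. Among families of tight sets that cover $F$ in this sense, consider one of least total size.

Its members are disjoint. Suppose that $S$ and $S'$ meet. If $S\cap S'$ is odd, then $S\cup S'$ is tight by submodularity and can replace both. Otherwise $S\setminus S'$ and $S'\setminus S$ are odd, and
\[
\partial(S\setminus S')+\partial(S'\setminus S)\le 2k-2h,
\]
where $h$ counts the dangling edges at $S\cap S'$. So both differences are tight and $h=0$. No edge of $F$ has an end in $S\cap S'$, and the differences can replace $S$ and $S'$. Either replacement lowers the total size.

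A member containing $j\ge1$ edges of $F$ had boundary $k-2j$ before the cutting. Thus \eqref{eq:pad} gives $2|F|\le\df(G)$.

\emph{Splitting.} Let $v$ have degree $jk$ with $j\ge2$ in a feasible multigraph. We split it into vertices of degrees $k$ and $(j-1)k$ while preserving feasibility. Temporarily attach all dangling edges to one new vertex. There are $k-1$ edge-disjoint cycles through $v$. For even $k$ this holds because all degrees are even. For odd $k$, let $T$ be the set of vertices of odd degree. Every $T$-cut has at least $k$ edges, so by the theorem of Edmonds and Johnson~\cite{EJ} the constant vector $1/k$ dominates a convex combination of $T$-joins. Hence we can find a $T$-join with at most $j$ edges at $v$. Its complement decomposes into cycles, at least $j(k-1)/2\ge k-1$ of which pass through $v$.

Split $v$ so that $k-1$ of these cycles become paths between the two new vertices. An odd set separating them has boundary at least $k-1$, and so at least $k$ by parity. All other odd sets correspond to odd sets before the split.

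\emph{Coloring.} Repeated splitting gives a feasible $k$-regular multigraph on $n'\le2|V|+2|E|/k$ vertices. Its non-dangling edges satisfy the hypothesis of Theorem~\ref{thm:GS}. Color them with $k+1$ colors, cut the at most $n'/2$ edges of the last color, and give the dangling edges the missing colors at their vertices.

Undo the splitting. Each $v\in V$ sees every color $m_v+1$ times, and $v'$ sees every color once. Now give each cut edge the color of one of its halves and delete the padding. The load vector at $v$ is obtained from an equitable vector by transfers, and each cut edge accounts for at most one transfer in total. Therefore $\Psi\le|F|+n'/2$.
\end{proof}

\subsubsection{Improved Algorithm}\label{sec:improved}

Let $G$ be a multigraph and $\lambda$ a positive integer. A \emph{cluster} is the vertex set of a maximal $\lambda$-edge-connected subgraph, where a single vertex counts as $\lambda$-edge-connected. The clusters partition $V$ and are found by repeatedly deleting cuts with fewer than $\lambda$ edges. If there are $p$ clusters, fewer than $\lambda p$ edges join different clusters.

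We fix an expander $\Gamma$ whose vertices are the $k$ colors. It is a $g$-regular multigraph, with loops counted twice, whose Laplacian has second smallest eigenvalue at least $2$. Here $g$ is an absolute constant. To obtain $\Gamma$, take a bounded-degree expander on $k$ vertices (see~\cite{Alon}; a complete graph serves for small $k$), repeat every edge a fixed even number of times, and add loops. Put
\[
K=50,\qquad q=\frac1{gk},\qquad \varepsilon=\frac1{32(K+1)} .
\]

\noindent Algorithm \textsc{ReservoirColoring}$(G,\lambda)$

\smallskip\noindent\underline{STEP 1:} Give each vertex a sign $\sigma_v=\pm1$. Let $H$ consist of the edges that join opposite signs within a cluster. While the part of $H$ in some cluster has a cut with fewer than $\lambda/2$ edges, flip the signs on one side of that cut. Each flip enlarges $H$. At the end, the components of $H$ are the clusters and are $(\lambda/2)$-edge-connected.

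\smallskip\noindent\underline{STEP 2:} Create a \emph{reservoir} $R_a$ for each edge $a$ of $\Gamma$, and one further set $T$. Independently put each edge of $H$ into at most one of these sets, choosing each $R_a$ with probability $q$ and $T$ with probability $\varepsilon q$. Let $R=\bigcup_aR_a$. Order each cluster by listing its components in $(V,T)$ one after another, each in the preorder of a spanning tree.

\smallskip\noindent\underline{STEP 3:} Color $E\setminus R$ and choose a target load vector for every vertex (Lemma~\ref{lem:outer}).

\smallskip\noindent\underline{STEP 4:} Divide each $R_a$ between the colors at the two ends of $a$, so that the targets are nearly met (Lemma~\ref{lem:fill}). Then apply Lemma~\ref{lem:euler}.

\paragraph{Analysis}
For numbers or vectors $x_v$ indexed by vertices, write $x\sg U=\sum_{v\in U}\sigma_vx_v$. A \emph{prefix} is an initial segment of a cluster.

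A cluster may contain many vertices whose degrees are not divisible by $k$. The first lemma lets us represent all of them by five vertices.

\begin{lemma}\label{lem:five}
Given integers $(t_v)_{v\in P}$, we can partition $P$ in polynomial time into possibly empty sets $Z_1,\dots,Z_5$ with the following property. Whenever $u_j\equiv\sum_{v\in Z_j}t_v\pmod k$ and $\sum_j|u_j|<k$, there are integers $u'_v\equiv t_v\pmod k$ with $\sum_vu'_v=\sum_ju_j$ and $\sum_v|u'_v|=\sum_j|u_j|$.
\end{lemma}

\begin{proof}
Choose $s_v\equiv t_v$ in $(-k/2,k/2]$. Put $s(Z)=\sum_{v\in Z}s_v$, $\Sigma=\sum_v|s_v|$ and $\tau=\min(k,\Sigma)/2$. Start with singletons. Merge two sets whenever their sums have the same sign, counting zero as positive, and $|s(Z)|+|s(Z')|\le\tau$. Throughout, the numbers $|s(Z)|$ are at most $k/2$ and add up to $\Sigma$.

If more than five sets remain, they include two disjoint pairs of equal sign. The values $|s(Z)|$ of these four sets add up to more than $2\tau$, which forces $2\tau=k$. Keep these four and merge the rest. Then $\sum_j|u_j|<k$ is impossible, and there is nothing to prove.

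Otherwise keep the sets as they are. If $\sum_j|u_j|<k$, then $\Sigma<k$ and $\tau=\Sigma/2$. If in addition $u_j\ne s(Z_j)$, then $k>\sum_i|u_i|\ge k+\Sigma-2|s(Z_j)|$. So $|s(Z_j)|>\tau$, and $Z_j$ is a singleton. Take $u'_v=u_j$ when $Z_j=\{v\}$, and $u'_v=s_v$ for all other $v$.
\end{proof}

The next lemma colors everything outside the reservoirs. The demand that it leaves for them is almost the same for all colors on every prefix.

\begin{lemma}\label{lem:outer}
In polynomial time we can find a coloring $\chi$ of $E\setminus R$ and vectors $y_v\in\Z^k$ with sum $d_v$ such that, with $h_v=y_v-\chi_v$:
\begin{enumerate}
\item[(a)] $2\sum_v\dist(y_v)\le\df(G)+O(p)$;
\item[(b)] $\|\overline h\sg I\|_\infty\le K$ for every prefix $I$, and $\overline h\sg P=0$ for every cluster $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Removing most edges.} In the multigraph obtained by contracting the clusters, set aside $k$ forests, each maximal among the edges not yet set aside. Orient $E\setminus R$ arbitrarily. Classify the ends of its edges by cluster, by sign, and by whether they are heads or tails. The edges not set aside form a bipartite multigraph on these $4p$ classes. Apply Lemma~\ref{lem:mod}(b) repeatedly, removing the sets that it finds. This partitions $E\setminus R$ into $D$ and $W$, where $W$ contains the forests, $|W|=O(kp)$, and the number of $D$-ends in each class is divisible by $k$.

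List the $D$-ends of each class in the order of their vertices, and divide them into consecutive groups of $k$. On these groups $D$ is a $k$-regular bipartite multigraph. Color it properly, and let $\chi^D_v$ be the resulting loads in $G$. A prefix splits at most one group in each of four classes. So $\overline{\chi^D}\sg I$ has entries of absolute value at most $4$, and it vanishes when $I$ is a cluster.

\emph{The small multigraph.} We build a multigraph $Q$ containing the edges of $W$. For each cluster $P$, list its $W$-ends in order and divide them into consecutive batches of $k$, the last possibly smaller. Append empty batches if needed to have at least two. Each batch gets four vertices of $Q$, with signs $+,-,+,-$. Attach its tails to the first two and its heads to the last two, preserving signs. No loops arise. The \emph{home} of these four vertices is the vertex of $P$ that carries the last end of the batch, or the last vertex of $P$ if the batch is empty.

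Let $w_1,w_2,\dots$ be all the vertices created for $P$, in order. Their signs alternate. Apply Lemma~\ref{lem:five} to $P$ with $t_v=\sigma_vd_v$. Join each $w_j$ to $w_{j+1}$ by a bundle of at least $k$ and fewer than $2k$ parallel edges. Choose the multiplicities from left to right so that the degrees in $Q$ satisfy
\begin{equation}\label{eq:res}
\sigma_{w_j}d^Q_{w_j}\equiv
\begin{cases}d\sg{Z_j}&\text{if }j\le5,\\0&\text{if }j>5\end{cases}
\pmod k .
\end{equation}
The condition at the last vertex holds automatically. Indeed, the left sides add up to $d^W\sg P$, while $d^R\sg P=0$ and $d^D\sg P\equiv0\pmod k$. (A superscript indicates the edge set in which degrees are taken.) The multigraph $Q$ has $O(p)$ vertices, all of degree less than $5k$.

\emph{Its deficiency.} We claim that $\df(Q)\le\df(G)$. A set $S'$ with $\kappa_Q(S')<k$ separates no bundle, so it corresponds to a union $S$ of clusters. It suffices to show that $\kappa_G(S)\le\kappa_Q(S')$. No edge of $D$ leaves $S$, since otherwise each of the $k$ forests would have an edge leaving $S$. Hence $\partial_G(S)=\partial_Q(S')$.

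Let $z'$ attain $\kappa_Q(S')$, and put $u_w=\sigma_w(d^Q_w-kz'_w)$. Then $\sum_w|u_w|<k$, so by \eqref{eq:res} only the first five vertices of each path can have $u_w\ne0$. Apply Lemma~\ref{lem:five} in each cluster of $S$, and define integers $z_v$ by $u'_v=\sigma_v(d_v-kz_v)$. We get
\[
\sum_{v\in S}|d_v-kz_v|=\sum_{w\in S'}|u_w|
\qquad\text{and}\qquad
k\,z\sg S-k\,z'\sg{S'}=d^D\sg S .
\]
Every class contains a multiple of $k$ ends of $D$, so signs may be ignored modulo $2k$. Also $S$ contains equally many heads and tails of $D$. Thus $d^D\sg S\equiv0\pmod{2k}$, and $\sum_vz_v$ is odd because $\sum_wz'_w$ is. This proves the claim.

Lemmas~\ref{lem:small} and~\ref{lem:euler} now give a coloring $\chi^Q$ with $2\Psi(\chi^Q)\le\df(G)+O(p)$ and all loads at most $6$. We color $W$ as in $Q$, and write $\chi^W_v$ for its loads in $G$. For $w\in V(Q)$, let $e_w$ be an equitable vector reached from $\chi^Q_w$ by $\dist(\chi^Q_w)$ transfers. By \eqref{eq:res}, $\overline{e_{w_j}}=0$ for $j>5$.

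\emph{The targets.} For a bijection $\pi:\{1,\dots,k\}\to\{0,\dots,k-1\}$ and $t\in\Z$, the vector $L(t)$ with entries $\lfloor(t+\pi(i))/k\rfloor$ is equitable and has sum $t$. For each set $Z_j$, by \eqref{eq:res}, we can choose $\pi$ so that $\overline{L(d\sg{Z_j})}=\sigma_{w_j}\overline{e_{w_j}}$. For $v\in Z_j$, let $t$ be the sum of $\sigma_ud_u$ over the vertices $u$ of $Z_j$ before $v$, and put
\[
e_v=\sigma_v\big(L(t+\sigma_vd_v)-L(t)\big).
\]
This vector has sum $d_v$, and each entry is $\lfloor d_v/k\rfloor$ or $\lceil d_v/k\rceil$. Define
\[
y_v=e_v+\sigma_v\sum_{w\text{ with home }v}\sigma_w(\chi^Q_w-e_w).
\]
Then $\sum_v\dist(y_v)\le\Psi(\chi^Q)$, which proves (a).

Let $I$ be a prefix, and let $I'$ be the initial segment of the path formed by the vertices with home in $I$. Then
\[
\overline h\sg I=\Big(\overline e\sg I-\overline e\sg{I'}\Big)+\Big(\overline{\chi^Q}\sg{I'}-\overline{\chi^W}\sg I\Big)-\overline{\chi^D}\sg I .
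\]
The sum $\overline e\sg I$ telescopes on each $Z_j$, so the first bracket has entries of absolute value at most $5+5$. In the second bracket everything cancels except at most one bundle and part of one batch, which contribute at most $6+24$. Together with the last term this gives $44\le K$. When $I$ is the whole cluster, all three terms vanish. This proves (b).
\end{proof}

We turn to the random choices. For $U\subseteq V$ and $e\in E(H)$, let $s_e(U)$ be the sum of the signs of the ends of $e$ in $U$. It is $\pm1$ if $e$ leaves $U$, and $0$ otherwise. Let $\br(U)$ count the pairs of consecutive vertices, over all clusters, that $U$ separates. Put
\[
\zeta=n\exp\big(-\lambda/(c_1k)\big),
\]
where $c_1$ is a sufficiently large absolute constant. We say that an inequality $A(U)\le B(U)$ holds \emph{up to a small error} if $\Ex\max_U(A(U)-B(U))^+=O(\zeta)$.

\begin{lemma}\label{lem:sample}
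Let $(Y_e)_{e\in E(H)}$ be independent, with $\Ex Y_e=0$, $|Y_e|\le g$ and $\Ex Y_e^2\le gq$. Let $\varepsilon\le\eta\le1$. Each of the following holds up to a small error:
\[
\sum_es_e(U)Y_e\le\eta q\,\partial_H(U),\qquad
\sum_e|s_e(U)|Y_e\le\eta q\,\partial_H(U),\qquad
\br(U)\le4\varepsilon q\,\partial_H(U).
\]
\end{lemma}

\begin{proof}
For $\alpha>0$, let $\Phi(\alpha)=\sum_s\exp(-\alpha\|s\|_1)$, where $s$ ranges over the distinct vectors $s(U)$. We first show that
\begin{equation}\label{eq:phi}
\ln\Phi(\alpha)\le2n\exp(-\alpha\lambda/8).
\end{equation}
Since $\Phi$ is multiplicative over components, we may assume that $H$ is connected and $n\ge2$. Put $\mu=\lambda/2$. Karger and Stein~\cite{KS} show that a $\mu$-edge-connected multigraph has at most $2^{j-1}\binom nj$ cuts with at most $j\mu/2$ edges, for each integer $2\le j\le n$. For $j=n$ this number bounds all cuts. Each cut gives two vectors $s$. Give a nonzero $s$ the index $j=\min(n,\lceil2\|s\|_1/\mu\rceil)\ge2$. Then $\|s\|_1\ge j\mu/4$, and at most $2^j\binom nj$ vectors have index $j$. Therefore $\Phi(\alpha)\le(1+2\exp(-\alpha\mu/4))^n$, and \eqref{eq:phi} follows.

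Let $\theta=\eta/(2g)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have
\[
\Ex\exp\big(\theta(\pm Y_e-\eta q)\big)\le\exp\big(-\eta^2q/(4g)\big).
\]
Bound the exponential of a maximum by the sum of the exponentials, and use Jensen's inequality. For each of the first two inequalities, the expected maximum violation is at most $\theta^{-1}\ln\Phi(\eta^2q/(4g))=O(\zeta)$.

Let $(V,T)$ have $p+b$ components. A depth-first walk uses each tree edge twice, so $\br(U)\le2\partial_T(U)+b$. At least $2^b$ of the vectors $s$ vanish on $T$. Hence $\Ex\,2^b\le\Phi(\varepsilon q)$ and $\Ex\,b=O(\zeta)$. Finally, the second inequality with $Y_e=\one[e\in T]-\varepsilon q$ and $\eta=\varepsilon$ shows that $\partial_T(U)\le2\varepsilon q\,\partial_H(U)$ up to a small error.
\end{proof}

\begin{lemma}\label{lem:fill}
The edges of $R$ can be colored in polynomial time so that their loads $\chi^R_v$ satisfy $\Ex\sum_v\|\chi^R_v-h_v\|_1=O(k\zeta)$.
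\end{lemma}

\begin{proof}
Orient $\Gamma$. Let $M_t$ and $M_h$ be its tail and head incidence matrices, with rows indexed by colors. Put $N=M_t-M_h$ and $M=M_t+M_h$, and let $N^\dagger$ be the pseudoinverse of $N$. Then $NN^\dagger y=\overline y$ and $N^\dagger\one=0$. Moreover $M\one=g\one$, $\|M\|\le\sqrt{2g}$ and $\|N^\dagger\|\le1/\sqrt2$. So the matrix $A=N^\dagger M$ satisfies
\begin{equation}\label{eq:A}
A\one=0,\qquad\|A\|\le\sqrt g .
\end{equation}

Let $r_v\in\Z^{E(\Gamma)}$ list the degrees of $v$ in the reservoirs. Suppose that $(x_v)_a$ of the edges of $R_a$ at $v$ get the tail color of $a$, and the rest get the head color. The load at $v$ is then $Nx_v+M_hr_v$. We first find integer vectors $x_v$ with
\begin{equation}\label{eq:want}
Nx_v+M_hr_v=h_v ,
\end{equation}
and then realize them approximately, one reservoir at a time.

\emph{Choosing the vectors.} Put $x^0_v=\frac12(r_v-Ar_v)$. The vectors $\frac12Mr_v$ and $h_v$ both have sum $d^R_v$, so
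\[
Nx^0_v+M_hr_v=\tfrac12\big(Mr_v-\overline{Mr_v}\big)=h_v-\overline{h_v}.
\]
By the eigenvalue bound, any set of $j$ colors is left by at least $2j(k-j)/k\ge\min(j,k-j)$ edges of $\Gamma$. For a prefix $I$, Lemma~\ref{lem:outer}(b) and the max-flow min-cut theorem therefore give a vector $\varphi_I$ with $N\varphi_I=\overline h\sg I$ and $\|\varphi_I\|_\infty\le K$. The image of $x^0\sg I+\varphi_I$ under $N$ is the integer vector $h\sg I-M_h\,r\sg I$. Rounding this flow gives an integer vector $X_I$ with the same image and
\[
\|X_I-x^0\sg I\|_\infty\le K+1 .
\]
If $I$ is empty or a whole cluster, then $r\sg I=0$ and $\overline h\sg I=0$, and we take $X_I=0$.

Let $x_v=\sigma_v(X_I-X_{I\setminus\{v\}})$, where $I$ is the prefix ending at $v$. These vectors satisfy \eqref{eq:want} and $x\sg V=0$. Writing $U$ as a union of maximal intervals, we get
\begin{equation}\label{eq:br}
\|x\sg U-x^0\sg U\|_\infty\le(K+1)\br(U).
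\end{equation}

\emph{Dividing a reservoir.} Fix $a$. Direct the edges of $R_a$ from positive to negative vertices and give them capacity one. Give $v$ the supply $\sigma_v(x_v)_a$, where a negative supply is a demand. The supplies add up to zero, and the capacity leaving $U$ is $\frac12(r\sg U_a+\partial_{R_a}(U))$. A maximum integral flow leaves unsent a total supply of
\[
\rho_a=\max_U\Big(x\sg U_a-\tfrac12r\sg U_a-\tfrac12\partial_{R_a}(U)\Big),
\]
and leaves the same amount of demand unmet. Give the edges carrying flow the tail color of $a$, and give the others the head color. The degrees of the former set differ from the numbers $(x_v)_a$ by $2\rho_a$ in total. By \eqref{eq:want}, $\sum_v\|\chi^R_v-h_v\|_1\le4\sum_a\rho_a$. As $\Gamma$ has $O(k)$ edges, it remains to show that $\Ex\rho_a=O(\zeta)$.

By \eqref{eq:br}, the expression maximized in $\rho_a$ is at most
\begin{equation}\label{eq:three}
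(K+1)\br(U)-\tfrac12\big(A\,r\sg U\big)_a-\tfrac12\partial_{R_a}(U).
\end{equation}
This depends only on the choices in STEP 2. Let $Y_e=-A_{aa'}$ if $e\in R_{a'}$, and $Y_e=0$ if $e\notin R$. Then $-(A\,r\sg U)_a=\sum_es_e(U)Y_e$, and by \eqref{eq:A} these variables satisfy the hypothesis of Lemma~\ref{lem:sample}. Apply that lemma to them with $\eta=1/4$, and to the variables $q-\one[e\in R_a]$ with $\eta=1/2$. Up to a small error, \eqref{eq:three} is at most
\[
\Big(4(K+1)\varepsilon+\tfrac18-\tfrac14\Big)q\,\partial_H(U)=0. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $G$ be a multigraph with $n$ vertices and $p$ maximal $\lambda$-edge-connected subgraphs. \textsc{ReservoirColoring} runs in polynomial time, and its expected number of conflicts is at most
\[
LB+\df(G)+O\Big(p+kn\exp\big(-\lambda/(c_1k)\big)\Big).
\]
\end{theorem}

\begin{proof}
Before the final rebalancing, the load at $v$ is $y_v+\chi^R_v-h_v$, and it has the same sum as $y_v$. Hence
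\[
2\Psi\le2\sum_v\dist(y_v)+\sum_v\|\chi^R_v-h_v\|_1 .
\]
Apply Lemmas~\ref{lem:outer}(a), \ref{lem:fill} and~\ref{lem:euler}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $G$ be a simple graph, let $C_G=k\ge2$, and let $\delta\ge ck\ln k$ be an integer. Suppose that all but $n_0$ vertices have degree at least $\delta$. Then a randomized polynomial-time algorithm finds, with probability at least $1-2^{-n}$, a coloring with at most
\[
OPT+O(n/\delta+n_0)
\]
conflicts. In particular, the additive error is $O(n/\delta)$ if the minimum degree is at least $\delta$.
\end{theorem}

\begin{proof}
Take $\lambda=\lfloor\delta/4\rfloor$. Lemma~\ref{lem:count} gives $p\le2(n/\delta+n_0)$. Since $\delta/k\ge c\ln k$, for large $c$ we have $k\delta=k^2(\delta/k)\le\exp(\lambda/(c_1k))$, that is, $k\zeta\le n/\delta$. By Theorem~\ref{thm:general}, the quantity $CF-LB-\df(G)$ has expectation $O(n/\delta+n_0)$. It is nonnegative by Lemma~\ref{lem:lower}, so with probability at least $1/2$ it is at most twice its expectation. Return the best of $n$ independent runs, and use $OPT\ge LB+\df(G)$.
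\end{proof}

\begin{corollary}
For simple graphs of minimum degree at least $\delta\ge ck\ln k$, the algorithm has approximation ratio $1+O(k/\delta^3)$ when $C_G=k$, and additive error at most $(k+O(1))n/\delta$ for every $C_G\ge k$. Both hold with probability at least $1-2^{-n}$.
\end{corollary}

\begin{proof}
The first claim follows from $OPT\ge n\delta^2/k$. For the second, a nonempty set with $\partial(S)<k$ has more than $\delta$ vertices. So $\df(G)\le kn/\delta$, and we compare with $LB$.
\end{proof}

\subsubsection{The Bound Is Best Possible up to a Constant Factor}\label{sec:hard}

Kari's hardness result~\cite{Kari} concerns errors of order $n^{1-\epsilon}$. For fixed $k$ and $\delta$, the next theorem gives a lower bound that is linear in $n$, with the dependence on $\delta$ needed to match Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\gamma>0$ such that, for all fixed integers $k\ge3$ and $\delta\ge k$, it is NP-hard to approximate $OPT$ within an additive term $\gamma n/\delta$ on simple graphs of minimum degree at least $\delta$ with $C_G=k$.
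\end{theorem}

We again use dangling edges. An \emph{inverter} has vertices $a,b,c,d,e,x,y$ and edges
\begin{equation}\label{eq:inv}
xc,\ ca,\ ay,\ yd,\ db,\ bx,\ xe,\ ey,
\end{equation}
of which $ay$, $db$ and $xe$ have multiplicity $k-2$. There are $k-2$ dangling edges at $c$, and single dangling edges $\hat a,\hat b,\hat d,\hat e$ at $a,b,d,e$. Every degree is $k$. For $k=3$ this is Holyer's inverting component.

A \emph{repeater} consists of two inverters, the second one primed. The dangling edges at $c$ are joined to those at $c'$, and $\hat d$ is joined to $\hat d'$. Its \emph{entry}, \emph{exit} and \emph{output} are the pairs $(\hat a,\hat b)$, $(\hat a',\hat b')$ and $(\hat e,\hat e')$. A pair is \emph{equal} if its two edges have the same color.

\begin{lemma}\label{lem:repeater}
In a proper $k$-coloring of a repeater, if the entry is equal then so are the exit and the output. Conversely, a coloring of the three pairs from $\{1,2,3\}$ extends to a proper $k$-coloring in each of these cases:
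\begin{enumerate}
\item[(i)] all three pairs are equal;
\item[(ii)] $\hat a,\hat b,\hat e$ have distinct colors, and so do $\hat a',\hat b',\hat e'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We identify edges with their colors. An inverter has seven vertices, so every color occurs an odd number of times among its $k+2$ dangling edges. Hence if $\hat a=\hat b$, the other $k$ dangling edges have distinct colors.

Next suppose that the $k-1$ dangling edges at $c$ and $d$ have distinct colors, so that $\hat d\in\{xc,ca\}$. We show that $\hat a=\hat b$. The three multiple edges give
\[
\{ca,\hat a\}=\{yd,ey\},\qquad\{yd,\hat d\}=\{bx,\hat b\},\qquad\{xc,bx\}=\{ey,\hat e\}.
\]
If $yd=\hat a$, then $ey=ca\ne xc$. So $bx=ey\ne yd$, and $\hat b=yd=\hat a$. Otherwise $yd=ca$ and $ey=\hat a$. Then $\hat d=xc\ne bx$, so $\hat b=xc$ and $bx=yd\ne ey$. Thus $\hat a=ey=xc=\hat b$.

In a repeater with an equal entry, the $k-1$ shared edges therefore have distinct colors, and the exit is equal. Both $\hat e$ and $\hat e'$ must take the one color missing from the shared edges.

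For the converse, first let $k=3$ and $(\hat c,\hat d,\hat e)=(1,2,3)$, where $\hat c$ is the dangling edge at $c$. The colorings
\[
(3,2,3,1,3,2,1,2),\qquad(2,3,1,3,1,3,1,2),\qquad(3,2,1,3,1,2,1,2)
\]
of the edges \eqref{eq:inv} give $\hat a=\hat b=1$, $2$ and $3$, respectively. Permuting colors gives (i). The symmetry that exchanges $b$ with $c$ and $a$ with $d$ gives (ii), with both shared edges colored $1$. For $k>3$, the multiple edges of the repeater lie on disjoint pairs of vertices, so their additional copies can be colored $4,\dots,k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Minimum vertex cover is APX-hard on cubic graphs~\cite{AK}. So for some absolute $\gamma_0>0$, it is NP-hard to approximate the vertex cover number $\tau(B)$ of a cubic graph $B$ within an additive term $\gamma_0|V(B)|$.

For each vertex of $B$, build a chain of five repeaters, joining each exit to the next entry. Join the two edges of the first entry into one edge, the \emph{switch}. Assign the outputs of the first, third and fifth repeaters to the three edges of $B$ at this vertex. For each edge of $B$, join the first edges of its two outputs to each other, and attach their second edges to a new \emph{connector} vertex that also has $k-2$ dangling edges. The result is a $k$-regular multigraph $Q$ on $O(|V(B)|)$ vertices.

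If a chain is properly colored, all its outputs are equal by Lemma~\ref{lem:repeater}. Thus no edge of $B$ can have both of its chains and its connector properly colored.

On the other hand, take a vertex cover and cut the switches of its chains. By Lemma~\ref{lem:repeater}(i), an uncut chain can produce any three equal outputs from $\{1,2,3\}$. By (ii), a cut chain can produce any outputs from $\{1,2,3\}$, since its first, third and fifth repeaters have no pair in common. For each edge of $B$, use the output $(1,2)$ at one end in the cover and $(1,1)$ at the other end. This colors $Q$ properly, apart from the cut switches.

We now raise the degrees. Let $\ell=\lceil\delta/k\rceil$. A \emph{block} is a bipartite graph whose sides are $A_0\cup\dots\cup A_\ell$ and $A'_0\cup\dots\cup A'_\ell$, where all these sets have $k$ vertices. Join $A_i$ completely to $A'_j$ whenever $i\ne j$, and join $A_0$ completely to $k-1$ vertices of $A'_0$. Replace each vertex of $Q$ by a block, attaching its $k$ edges to distinct vertices of $A_0$. Every degree is now $\ell k$ or $(\ell+1)k$.

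If all load vectors in a block are equitable, then each color has total load one greater on the first side than on the second. So the $k$ attached edges have distinct colors. Conversely, any assignment of distinct colors to them extends equitably to the block, by K\H{o}nig's theorem applied to the $\ell k$-regular part and to $K_{k,k}$.

Delete the dangling edges to obtain $G$. A vertex that loses one has degree $(\ell+1)k-1$, and its load vector is equitable exactly when some color for the deleted edge would make it constant. The graph $G$ is simple, has minimum degree at least $\delta$, and has $n=O(\delta|V(B)|)$ vertices.

A vertex cover of size $t$ gives a coloring of $G$ with at most $LB+2t$ conflicts, by giving each cut switch the color of one of its halves. Conversely, a coloring with $LB+2t$ conflicts has at most $t$ vertices whose load vectors are not equitable. Charge each of them to the vertex of $B$ that owns its chain, or, if it lies in the block of a connector, to one end of the corresponding edge. The charged vertices form a vertex cover. Hence $OPT=LB+2\tau(B)$, and the theorem follows for a small enough absolute constant $\gamma$.
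\end{proof}

\end{document}
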